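\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KL}[2]{\mathrm{KL}[#1\Vert#2]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\title{The Value of Importance Weighted Training and Heavy Tails\\ in Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance weighted variational inference can improve on ordinary Gaussian VI in three ways: by weighting $M$ samples at test time, by training the proposal for that purpose, and by giving it heavier tails. We determine what the last two are worth for log-concave posteriors with condition number $\kappa$. In every dimension $d$, no elliptical proposal beats the ordinary VI Gaussian by more than $\tilde O(\kappa\log 2M)$ nats, although weighting alone can be worth order $\sqrt{d\log M}$. The dependence on $M$ is optimal, and so is the dependence on $\kappa$ up to logarithms. Student-T proposals gain less than $0.35$ nats when $M=1$, but can beat every Gaussian by order $\kappa/\log\kappa$ once $M=2$. We also show that two samples make the optimal elliptical proposal defensive: its weights have moments of all orders.
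\end{abstract}

\section{Introduction}

A probabilistic model specifies a joint density $p(z,x)$, and inference asks for the posterior over $z\in\R^d$ given the data $x$. Variational inference (VI) fits a tractable density $q$ to this posterior by maximizing a lower bound on $\log p(x)$. Importance weighted VI (IWVI) uses the bound \cite{burda}
\begin{equation}
\LL_M(q)=\E\log\frac1M\sum_{m=1}^M\frac{p(z_m,x)}{q(z_m)},\qquad z_1,\dots,z_M\sim q\ \text{independently}.
\end{equation}
This is the IW-ELBO, and $\LL_1$ is the usual ELBO.

Domke and Sheldon \cite{ds} showed that maximizing $\LL_M$ trains $q$ as a proposal for self-normalized importance sampling (NIS). They also proposed replacing Gaussians by elliptical distributions, expecting importance weighting to reward heavy, ``defensive'' tails. In their experiments the accuracy gained from elliptical distributions faded as the dimension grew.

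Their method thus makes three changes to Gaussian VI: it uses NIS at test time, it trains with $\LL_M$, and it enlarges the family. The first change can be applied to any fitted $q$. The other two make optimization more expensive, so one would like to know what they buy. This requires comparing optima, over about $d^2$ parameters and an arbitrary radial law, of an objective whose gap to $\log p(x)$ may be of order $d$.

Our first contribution is a dimension-free answer for smooth, strongly log-concave posteriors. Fit a Gaussian by ordinary VI and only then apply importance weighting. The result is within $\tilde O(\kappa\log 2M)$ nats of the best elliptical proposal, where $\kappa$ is the condition number and $\tilde O$ hides powers of $\log\kappa$ (Thm.~\ref{thm:main}). The factor $\log M$ is necessary (Thm.~\ref{thm:logM}).

Previous work points in this direction. Empirical studies recommend training with the plain ELBO and reweighting afterwards \cite{agrawal,dhaka}. Analyses of weight collapse show that in high dimensions the IW-ELBO and its gradient estimators behave to leading order like those of the ELBO \cite{daudel,roueff}. Those analyses concern a given proposal and assume a special form for its log weights. We know of no earlier dimension-free comparison of the optimized bounds for $M\ge2$.

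Our second contribution isolates the role of the tails, which changes abruptly between one sample and two. For $M=1$, heavy tails are worth less than $0.35$ nats (Prop.~\ref{prop:one}). For each $M\geq2$ their worst-case value is $\kappa^{1+o(1)}$ (Thms.~\ref{thm:main} and \ref{thm:lower}). With the center and shape held fixed it is $O(\kappa)$, uniformly in both $d$ and $M$ (Thm.~\ref{thm:radial}). The optimal tail changes at the same point, from the average of the posterior's tails to the heaviest one (Thm.~\ref{thm:tails}).

\section{Gaussian Variational Inference}

Write $p(z,x)=e^{-V(z)}$. We call $V$ \emph{$L$-smooth} if $\nabla V$ is $L$-Lipschitz. Until Section~\ref{sec:tails}, $V$ is smooth and strongly convex. The ELBO then has a unique maximizer $q_0$ among Gaussians \cite{challis}. In \emph{standardized coordinates}, meaning affine coordinates in which $q_0=\N(0,I)$, the optimality conditions are \cite{opper}
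\begin{equation}\label{eq:stat}
\E\nabla V(\epsilon)=0,\qquad \E\,\nabla V(\epsilon)\epsilon^\top=\E\nabla^2V(\epsilon)=I,\qquad\epsilon\sim\N(0,I).
\end{equation}
Suppose that $V$ is $\alpha$-strongly convex and $L$-smooth in these coordinates. Then $\alpha\le1\le L$ by Eq.~\ref{eq:stat}.

We call the posterior \emph{$\kappa$-conditioned} if $V$ is $1$-strongly convex and $\kappa$-smooth in some affine coordinates. In those coordinates the precision of $q_0$ is $\E_{q_0}\nabla^2V$, which lies between $I$ and $\kappa I$. So one can always take $L=\kappa$ and $\alpha=1/\kappa$.

An \emph{elliptical density} is the density of $\mu+rA\theta$, where $\theta$ is uniform on the unit sphere and $r>0$ is independent of $\theta$. We call $\mu$ the center, the invertible matrix $A$ the shape, and the law of $r$ the radial law. The radial law may have any density.

\section{Importance Weighted Training}\label{sec:train}

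Our main result compares $q_0$, which does not depend on $M$, with all elliptical proposals and their mixtures.

\begin{thm}\label{thm:main}
Let $V$ be $\alpha$-strongly convex and $L$-smooth in standardized coordinates, and let $\lambda=1+\log(L/\alpha)$. Let $q$ be any mixture of $K$ elliptical densities, with arbitrary centers, shapes and radial laws. Then for all $d$ and $M$,
\[
\LL_M(q)\le\LL_M(q_0)+\log K+C\,L\,\lambda^2(\lambda+\log M),
\]
where $C$ is an absolute constant.
\end{thm}

For a $\kappa$-conditioned posterior the last term is $O(\kappa\log^2(2\kappa)\log(2\kappa M))$. The theorem can be much stronger than this, since strong convexity enters only through a logarithm and $L$ measures how far the curvature rises above its average under $q_0$. For example, take logistic regression with design matrix $X$ and a standard normal prior. If each observation's conditional variance has $q_0$-average at least $v$, one can take $L=1/(4v)$ and $1/\alpha=1+\|X\|^2/4$.

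The same conclusion holds for the posterior approximation itself. Let $q^{\rm NIS}$ be the law of one sample chosen from $z_{1:M}$ in proportion to its weight. By \cite[Thms.~1 and 2]{ds}, $\log p(x)-\LL_M(q)$ equals $\KL{q^{\rm NIS}}{p(\cdot|x)}$ plus the conditional divergence of the unselected samples from independent draws of $q$. That divergence lies in $[0,\log M]$, because selection multiplies the joint density by at most $M$. Hence, with a larger $C$,
\[
\KL{q_0^{\rm NIS}}{p(\cdot|x)}\le\KL{q^{\rm NIS}}{p(\cdot|x)}+\log K+CL\lambda^2(\lambda+\log M).
\]

The next result shows that $\log M$ is the right order, and that weighting at test time can be worth far more.

\begin{thm}\label{thm:logM}
There are product posteriors, one in each dimension, with $\alpha=1/2$ and $L=2$, and an absolute constant $c>0$, such that for every $M\ge2$,
\[
\liminf_{d\to\infty}\Big(\sup_{q\ \mathrm{Gaussian}}\LL_M(q)-\LL_M(q_0)\Big)\ge c\log M,\qquad
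\liminf_{d\to\infty}\frac{\LL_M(q_0)-\LL_1(q_0)}{\sqrt{d\log M}}\ge c.
\]
\end{thm}

The idea behind Thm.~\ref{thm:main} is to drive $q$ and $q_0$ with common noise. Selecting one of $M$ samples changes the law of that noise by at most $\log M$ in KL-divergence. By Talagrand's inequality \cite{talagrand}, this moves it a distance $O(\sqrt{\log M})$ in any dimension, and $q_0$ remains nearly optimal under such a perturbation. Most of the work is needed for proposals with very long axes, which amplify small changes in the noise, and for the arbitrary radial law. For $M=1$, the $\log K$ limit on mixtures is due to Jaakkola and Jordan \cite{jj}.

Thm.~\ref{thm:main} is an additive statement, and we have not optimized $C$. It is informative when the gap is large, as is typical in high dimensions. When the gap is already a fraction of a nat, training can still reduce it by a large factor.

\section{Elliptical Distributions}\label{sec:ell}

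We now compare elliptical proposals with Gaussians that are also trained with $\LL_M$. With one sample, a short convexity argument shows that heavy tails do almost nothing.

\begin{prop}\label{prop:one}
Let $q$ be the density of $\mu+SA\epsilon$, where $\epsilon\sim\N(0,I)$ and $S>0$ is independent of $\epsilon$. (This includes every Student-T.) Then $\LL_1(q)\le\LL_1(q_0)+\frac12\log2$.
\end{prop}

One might expect this to persist for larger $M$. It fails already for $M=2$.

\begin{thm}\label{thm:lower}
Fix $M\ge2$. There is $c_M>0$ such that for all sufficiently large $\kappa$ and all $d\geq d_0(M,\kappa)$, each of the following holds for some $1$-strongly convex, $\kappa$-smooth $V$ minimized at $0$ and some spherical Student-T density $q$ centered at $0$.
\begin{enumerate}
\item[(a)] $\LL_M(q)\ge\sup_{\mu,\Sigma}\LL_M(\N(\mu,\Sigma))+c_M\,\kappa/\log\kappa$.
\item[(b)] $\LL_M(q)\ge\sup_{\sigma}\LL_M(\N(0,\sigma^2I))+c_M\,\kappa$.
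\end{enumerate}
\end{thm}

The posteriors are Gaussians confined by a stiff wall. A Gaussian proposal must shrink to avoid the wall, and all of its samples pay for shrinking. A Student-T draws a different scale for each sample. The cautious samples protect against the wall, and the bolder ones receive the weight when they land inside it.

By Thms.~\ref{thm:main} and \ref{thm:lower}(a), for each $M\ge2$ the largest advantage of the best elliptical proposal over the best Gaussian, among $\kappa$-conditioned posteriors of all dimensions, lies between the orders $\kappa/\log\kappa$ and $\kappa\log^3\kappa$.

A common form of defensive sampling keeps a given center and shape and changes only the tails \cite{geweke}. In that setting we can remove all logarithms, including the dependence on $M$. Choose coordinates in which the center is $0$ and the shape is a multiple of $I$.

\begin{thm}\label{thm:radial}
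Let $V$ be $1$-strongly convex and $\kappa$-smooth, with $V(0)\le\min V+d$. Let $q$ be any density under which $z/|z|$ is uniform on the sphere. Then for all $d$ and $M$,
\[
\LL_M(q)\le\sup_\sigma\LL_M(\N(0,\sigma^2I))+C\kappa,
\]
where $C$ is an absolute constant.
\end{thm}

The order $\kappa$ is optimal by Thm.~\ref{thm:lower}(b). The condition on the center holds at the mode. It also holds at the mean of $q_0$, by convexity and Eq.~\ref{eq:stat}. Here $M$ may be exponential in $d$, and the radial law may depend on the direction. We do not know whether a bound free of $M$ still holds when both families also optimize their center and shape.

\section{Tails of the Optimal Proposal}\label{sec:tails}

A few nats say little about the variance of the weights, which depends on rare events. As $M\to\infty$, maximizing $\LL_M$ amounts to minimizing that variance, provided it is finite \cite{ds,rainforth}. This led Domke and Sheldon to expect wider tails for large $M$. When the radial law is free, the transition is already complete at $M=2$. No convexity is needed.

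\begin{thm}\label{thm:tails}
Let $d\ge2$, and let $V$ be smooth with $V(z)\ge a|z|^2-b$ for some $a>0$. For each $M$, $\LL_M$ has a unique maximizer $q_*$ among spherical densities centered at $0$. Let $q_*(r)$ be its value at radius $r$.
\begin{enumerate}
\item[(a)] If $M=1$, then $q_*(r)\propto\exp(\avg_\theta\log p(r\theta|x))$.
\item[(b)] If $M\ge2$, there is $C'$, depending on $V$, $d$ and $M$, such that for almost every $r$,
\[
-C'(1+r)^{2-4/(d+1)}\le\log q_*(r)-\max_{|\theta|=1}\log p(r\theta|x)\le C'.
\]
In particular, the weight $p(z,x)/q_*(z)$, $z\sim q_*$, has finite moments of all positive orders.
\end{enumerate}
\end{thm}

The hypotheses are affine invariant, so (b) also applies to any maximizer over all elliptical densities. In contrast, take $V=z^\top Hz/2$ and $M=1$. Then $q_*=\N(0,I/\bar h)$ with $\bar h=\tr H/d$, and the weights have infinite variance whenever $\bar h\ge2\lambda_{\min}(H)$.

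\appendix
\section{Appendix}

\subsection{Preliminaries}

The letter $C$ denotes an absolute constant that may change between lines. We use two standard inequalities.
\begin{itemize}
\item \emph{Talagrand's inequality} \cite{talagrand}. If the law of $\epsilon$ has divergence $k$ from $\N(0,I)$, there is a coupling with $\epsilon'\sim\N(0,I)$ such that $\E|\epsilon-\epsilon'|^2\le2k$. Hence, for an orthogonal projection $\Pi$ of rank $n$,
\begin{equation}\label{eq:proj}
\E|\Pi\epsilon|^2\le2n+4k.
\end{equation}
\item \emph{The entropy inequality}: $\E_\rho g\le\KL\rho\pi+\log\E_\pi e^g$.
\end{itemize}

Let $\ell(b)=b-1-\log b$. For a positive definite matrix $B$, let $\ell(B)=\tr B-d-\log\det B$, the sum of $\ell$ over its eigenvalues. Taylor's theorem gives the first inequality below. The second follows from $\sup_b(y\log b-\ell(b))=(1+y)\log(1+y)-y\le y^2$ for $|y|\le1$.
\begin{equation}\label{eq:ell}
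\ell(b)\ge\frac{(b-1)^2}{2\max(1,b)^2},\qquad \ell(b)\ge\frac{|\log b|}{\sqrt d}-\frac1d.
\end{equation}

Let $\chi$ be the norm of a standard normal vector and $\bar\chi=\E\chi$. Then $d/\sqrt{d+1}\le\bar\chi\le\sqrt d$, so $\Var\chi\le\bar\chi^2/d\le1$. Let $s_d$ be the area of the unit sphere. Stirling's formula, whose remainder is positive and decreasing, gives
\begin{equation}\label{eq:stirling}
\tau_d:=\log\frac{s_d\,\bar\chi^d}{(2\pi e)^{d/2}}\le\tfrac12\log d,\qquad
\tau_d+\log\big(\Gamma(d)(e/d)^d\big)\le\tfrac12\log2.
\end{equation}
It also shows that for $d\ge3$ the density of $\chi$ is bounded below on $[\bar\chi-\frac12,\bar\chi+\frac12]$ by a positive absolute constant.

Let $w$ be a positive function of a random element $\omega$, and let $\omega_1,\dots,\omega_M$ be independent copies. Put $J(w)=\E\log\frac1M\sum_mw(\omega_m)$. The \emph{selected law} is the law of one $\omega_m$ chosen with probability proportional to $w(\omega_m)$. Write $\Es$ for expectation under it. Its density relative to the law of $\omega$ is a function of $w(\omega)$ and is at most $M$.

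\begin{lem}\label{lem:select}
If $J(w)$ is finite and $\log w'$ is integrable, then $J(w)-J(w')\le\Es\log(w/w')$.
\end{lem}

\begin{proof}
Let $a_m=w(\omega_m)/\sum_iw(\omega_i)$. By Jensen's inequality,
\[
\log\frac{\sum_m w'(\omega_m)}{\sum_m w(\omega_m)}\ge\sum_ma_m\log\frac{w'(\omega_m)}{w(\omega_m)}.
\]
Take expectations.
\end{proof}

\subsection{Proofs for Section~\ref{sec:train}}

We first show that $q_0$ is stable against Gaussians of bounded width.

\begin{lem}\label{lem:stable}
Work in standardized coordinates. Let $y\in\R^d$, $c\ge1$ and $0\prec B\preceq cI$. If the law of $\epsilon$ has divergence $k$ from $\N(0,I)$, then
\[
\E[V(\epsilon)-V(y+B\epsilon)]+\log\det B\le5Lc^2k-\tfrac12\ell(B)-\tfrac\alpha4|y|^2 .
\]
\end{lem}

\begin{proof}
Take $\epsilon'$ from Talagrand's inequality, and put $\eta=\epsilon-\epsilon'$ and $z'=y+B\epsilon'$. By strong convexity,
\[
D:=\E[V(z')-V(\epsilon')-\nabla V(\epsilon')\cdot(z'-\epsilon')]\ge\tfrac\alpha2|y|^2.
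\]
By Eq.~\ref{eq:stat}, $\E[V(\epsilon')-V(z')]+\log\det B=-D-\ell(B)$. Apply smoothness at $\epsilon'$ and convexity at $z'$. The left side of the lemma is then at most
\[
-D-\ell(B)+\E[H\cdot\eta]+Lk,\qquad H=B\big(\nabla V(\epsilon')-\nabla V(z')\big)+(I-B)\nabla V(\epsilon').
\]
Since $V$ is convex and $L$-smooth, $\E|\nabla V(\epsilon')-\nabla V(z')|^2\le2LD$. For any vector $v$, the Gaussian Poincar\'e inequality and Eq.~\ref{eq:stat} give
\[
\E(v\cdot\nabla V(\epsilon'))^2\le\E|\nabla^2V(\epsilon')v|^2\le L\,\E\,v^\top\nabla^2V(\epsilon')v=L|v|^2.
\]
So $\E|(I-B)\nabla V(\epsilon')|^2\le L\tr(I-B)^2\le2Lc^2\ell(B)$, by Eq.~\ref{eq:ell}. Thus $\E|H|^2\le4Lc^2(D+\ell(B))$, and Cauchy--Schwarz gives $\E[H\cdot\eta]\le\frac12(D+\ell(B))+4Lc^2k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\LL_M(q)>-\infty$. The Gaussian centered at the mode with covariance $I/L$ shows that $\log p(x)-\LL_1(q_0)\le\frac d2\log(L/\alpha)$. Since $\LL_1\le\LL_M\le\log p(x)$, this settles $d\le2$. Assume $d\ge3$ and use standardized coordinates.

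\emph{Step 1: common noise.} By the polar decomposition, we may take each shape $A_j$ to be positive definite with determinant one. A draw from $q$ is then
\[
z=\mu_j+\bar\chi A\theta,\qquad A=e^tA_j.
\]
Here the component $j$ and the log scale $t$ have some joint density $\pi(j,t)$, and $\theta$ is independent and uniform. Note that $\log\det A=dt$. Keeping only component $j$ in the density $q$, the weight $w=e^{-V(z)}/q(z)$ satisfies
\[
\log w\le-V(z)+\log\det A+\log(s_d\bar\chi^d)-\log\pi(j,t).
\]
Put $c=10+8\log(8/\alpha)$. Then $c\le C\lambda$ and $\ell(c)\ge c/2-1=4(1+\log(8/\alpha))$. Form $B$ from $A$ by replacing each eigenvalue $a_i$ with $\min(a_i,c)$, and let $G=BA^{-1}$. With $\chi$ and $\xi\sim\N(0,I)$ independent of each other and of $(j,t,\theta)$, set
\[
z_0=G\chi\theta+(I-G^2)^{1/2}\xi.
\]
Then $z_0\sim q_0$. Apply Lemma~\ref{lem:select} with $w'=e^{-V(z_0)}/q_0(z_0)$. Together with Eq.~\ref{eq:stirling}, it gives
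\begin{equation}\label{eq:start}
\LL_M(q)-\LL_M(q_0)\le\Es\big[\Phi(j,t)-\log\pi(j,t)\big]+\tfrac12\log d,
\end{equation}
where
\[
\Phi(j,t)=\Es\big[V(z_0)-V(z)+\tfrac12(d-|z_0|^2)\,\big|\,j,t\big]+\log\det A.
\]
Under the selected law, $\chi$ and $\xi$ keep their distributions and their independence. Let $k=k(j,t)$ be the divergence of the selected law of $\theta$, given $(j,t)$, from the uniform law. Steps 2 and 3 prove that
\begin{equation}\label{eq:claim}
\Phi(j,t)\le CL\lambda^2(k+\lambda)-\tfrac14\sqrt d\,|t|.
\end{equation}
In those steps $(j,t)$ is fixed and $\E$ is the conditional selected expectation. Let $\Pi$ project onto the eigenvectors with $a_i>c$, let $n$ be its rank, and let $\Lambda=\log\det A-\log\det B\ge0$.

\emph{Step 2: long axes.} To use Lemma~\ref{lem:stable} we thicken the sphere. Let $\hat\chi$ be independent and uniform on $[\bar\chi-\delta,\bar\chi+\delta]$, where $\delta^2=e^{-2k-1}\alpha/(8L)$. The divergence of $\epsilon=\hat\chi\theta$ from $\N(0,I)$ is
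\[
k'\le k+\log(1/\delta)+C\le2k+C\lambda.
\]
Define
\[
\hat z=\mu_j+A\epsilon,\qquad\hat z_0=G\epsilon+(I-G^2)^{1/2}\xi,\qquad y=\hat z-B\hat z_0.
\]
If $\epsilon$ were standard normal, then $\hat z_0\sim\N(0,I)$ and $y\sim\N(\mu_j,A^2-B^2)$ would be independent, since their covariance is $AG-B=0$. By data processing, the actual law of $(y,\hat z_0)$ has divergence at most $k'$ from this product. By the chain rule, $k'$ bounds both the divergence of $y$ and the average divergence of $\hat z_0$ given $y$. Applying Lemma~\ref{lem:stable} conditionally on $y$,
\begin{equation}\label{eq:cond}
\E[V(\hat z_0)-V(\hat z)]+\log\det B\le5Lc^2k'-\tfrac12\ell(B)-\tfrac\alpha4\E|y|^2.
\end{equation}
The entropy inequality for $y$ gives
\[
-\tfrac\alpha{16}\E|y|^2\le k'-\tfrac12\sum_{a_i>c}\log\big(1+\tfrac\alpha8(a_i^2-c^2)\big)\le k'-\Lambda+\tfrac n2\log\tfrac8\alpha,
\]
because $1+\frac\alpha8(a_i^2-c^2)\ge\frac\alpha8a_i^2/c^2$. Combining twice this inequality with Eq.~\ref{eq:cond},
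\begin{equation}\label{eq:thick}
\E[V(\hat z_0)-V(\hat z)]+\log\det A\le7Lc^2k'-\tfrac12\ell(B)-\Lambda+n\log\tfrac8\alpha-\tfrac\alpha8\E|y|^2.
\end{equation}

\emph{Step 3: removing the thickening.} Both $\chi$ and $\hat\chi$ have mean $\bar\chi$, and $\|G\|\le1$. Smoothness and Jensen's inequality give
\begin{equation}\label{eq:undo}
\E V(z_0)\le\E V(\hat z_0)+\tfrac L2,\qquad\E V(\hat z)\le\E V(z)+\tfrac L2\delta^2\|A\|^2.
\end{equation}
Let $v$ be a top unit eigenvector of $A$. For uniform $\theta$ and $d\ge3$, the density of $\bar\chi\,v\cdot\theta$ is at most $1/\sqrt{2\pi}$. Since Gaussians maximize entropy at a given variance, its variance under the selected law is at least $e^{-2k-1}$. Using $z=\E[\hat z|\theta]$ and Eq.~\ref{eq:proj},
\[
e^{-2k-1}\|A\|^2\le\Var(v\cdot z)\le\E(v\cdot\hat z)^2\le2\E|y|^2+2c^2(2+4k').
\]
So the last term in Eq.~\ref{eq:undo} is at most $\frac\alpha8\E|y|^2+c^2(1+k')$.

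Next, $\chi\theta$ has divergence $k$ from $\N(0,I)$, and $G$ is the identity on the kernel of $\Pi$. By Eq.~\ref{eq:proj},
\[
\E|z_0|^2\ge d-\E|\Pi\chi\theta|^2\ge d-2n-4k.
\]
Insert these bounds into Eq.~\ref{eq:thick}. The terms in $\E|y|^2$ cancel, and $n(1+\log(8/\alpha))\le\frac14\ell(B)$ by the choice of $c$. Hence
\[
\Phi(j,t)\le CLc^2(k+\lambda)-\tfrac14(\ell(B)+\Lambda).
\]
By Eq.~\ref{eq:ell}, $\ell(B)+\Lambda\ge(|\log\det B|+\Lambda)/\sqrt d-1\ge\sqrt d\,|t|-1$. This proves Eq.~\ref{eq:claim}.

\emph{Step 4: the radial law.} Let $\tilde\pi$ be the selected law of $(j,t)$. The selected density is at most $M$, so the chain rule gives $\KL{\tilde\pi}{\pi}+\Es k\le\log M$. By the entropy inequality,
\[
\Es\big[-\tfrac14\sqrt d\,|t|-\log\pi(j,t)\big]\le\log M+\log\sum_j\int e^{-\sqrt d|t|/4}\,\mathrm dt=\log M+\log\frac{8K}{\sqrt d}.
\]
Substitute this and Eq.~\ref{eq:claim} into Eq.~\ref{eq:start}. The terms in $\log d$ cancel, and the theorem follows.
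\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logM}]
Let $V(z)=\sum_iv(z_i)$, where
\[
v(s)=\tfrac12s^2+\tfrac13u(s),\qquad u(s)=\sin s+\cos s+e^{-1/2}(\tfrac12s^2-s).
\]
Then $\frac12\le v''\le2$. Under $\N(0,1)$ we have $\E u'=\E u''=0$, so $q_0=\N(0,I)$. Also $\mathrm{Cov}(u,v')=\frac13\E[uu']=\frac13(e^{-2}-\frac12e^{-1})\ne0$.

For $\epsilon\sim q_0$, put $Y=-d^{-1/2}\sum_i(u(\epsilon_i)-\E u)$ and $T=d^{-1/2}\sum_iv'(\epsilon_i)$. These are bounded in $L^2$ and converge jointly to centered, correlated normals. The log weight of $q_0$ is $\LL_1(q_0)+\sqrt d\,Y/3$. Let $g_M$ be the expected maximum of $M$ independent standard normals, which has order $\sqrt{\log M}$. The log of an average of $M$ positive terms is within $\log M$ of the log of the largest. So
\[
(\LL_M(q_0)-\LL_1(q_0))/\sqrt d\to\tfrac13 g_M\sqrt{\Var u}.
\]

Selection picks the largest $Y$ with probability tending to one. Therefore $\Es T\to-g_M\mathrm{Cov}(u,v')/\sqrt{\Var u}$. Now shift every coordinate of $q_0$ by $b/\sqrt d$. For the same $\epsilon$, this changes the log weight by at least $-bT-b^2$. With $b=-\Es T/2$, Lemma~\ref{lem:select} shows that $\LL_M$ increases by at least $(\Es T)^2/4$.
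\end{proof}

\subsection{Proofs for Section~\ref{sec:ell}}

Write $\gamma_\sigma$ for the density of $\N(0,\sigma^2I)$.

\begin{proof}[Proof of Proposition \ref{prop:one}]
Take $\mu=0$ and $A=I$. The function $\psi(s)=\E V(s\epsilon)$ is convex. If $\sigma$ minimizes $\psi(s)-d\log s$, then $\psi(s)\ge\psi(\sigma)+d(s/\sigma-1)$. Let $g(z)=\exp(-d|z|/(\sigma\bar\chi))$. Conditioning on $S$ gives $\E_q[-V-\log g]\le d-\psi(\sigma)$, and Jensen's inequality gives $\E_q\log(g/q)\le\log\int g$. Adding these and using Eq.~\ref{eq:stirling},
\[
\LL_1(q)\le d-\psi(\sigma)+\log\big(s_d\Gamma(d)(\sigma\bar\chi/d)^d\big)\le\LL_1(\gamma_\sigma)+\tfrac12\log2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The posterior for (a).} For $a>0$ let $h(s)=(|s|-a)_+^2$. For $\zeta\sim\N(0,1)$ put
\[
p_a=\mathbb P(|\zeta|>a),\quad h_0=\E h(\zeta),\quad h_1=\E\zeta h'(\zeta)=2p_a,\quad h_2=\Var h(\zeta).
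\]
As $a\to\infty$, $h_0\sim2p_a/a^2$ and $h_2\sim24p_a/a^4$. Set $\kappa=1+8h_0/h_1^2$ and $\beta=h_2/h_1^2$. By continuity, every large $\kappa$ arises from a large $a$. Moreover $\log\kappa\sim a^2/2$, so $\beta\sim3\kappa/(4\log\kappa)$.

Let $g(z)=(\sum_ih(z_i))^{1/2}$, the distance from $z$ to $[-a,a]^d$, and take
\[
p(z,x)=\gamma_1(z)e^{-U(z)},\qquad U(z)=\tfrac{\kappa-1}2\big(g(z)-\sqrt{dh_0}\big)_+^2.
\]
Here $U$ is $\frac{\kappa-1}2$ times the squared distance to a convex set containing $0$. So $V$ is $1$-strongly convex, $\kappa$-smooth and minimized at $0$.

We let $d\to\infty$ with $a$ fixed. Suppose $z=\mu+(I+\Delta)\epsilon$, where $\epsilon\sim\N(0,I)$, $|\mu|$ and $\|\Delta\|_F$ are bounded, and $\tr\Delta/\sqrt d\to\tau$. As $h'$ is Lipschitz,
\[
\sum_i(h(z_i)-h(\epsilon_i))=\sum_ih'(\epsilon_i)(\mu+\Delta\epsilon)_i+O(|\mu+\Delta\epsilon|^2).
\]
The remainder has bounded expectation. Since $h'$ is odd, the sum on the right has mean $h_1\tr\Delta$ and variance $O(|\mu|^2+\|\Delta\|_F^2)$. Hence $(g(z)^2-dh_0)/\sqrt d$ converges in law to $\sqrt{h_2}Z+h_1\tau$, with $Z$ standard normal. Writing $\tau=-\sqrt\beta\,b$, we obtain
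\begin{equation}\label{eq:U}
U(z)\to\beta(Z-b)_+^2\quad\text{in law}.
\end{equation}

\emph{The limiting problem.} Let $Z_m$ and $\zeta_m$, $m\le M$, be independent standard normals, and define
\[
F(b)=b^2+\E(\min_mZ_m-b)_+^2.
\]
This function is strongly convex and decreasing for $b\le0$. So it has a minimizer $b_*>0$, and $F(b)\ge F(b_*)+(b-b_*)^2$. Put $b_m=b_*+s\zeta_m$ and
\[
F_s=\E\min_m\big[b_m^2+(Z_m-b_m)_+^2\big].
\]
We claim that $F_s<F(b_*)$ for some $s>0$. Bound the minimum by choosing an index as follows. If $Z_1,Z_2<b_*$, choose whichever of $1,2$ has the smaller $\zeta_m$. Otherwise choose the smallest $Z_m$. The resulting expectation equals $F(b_*)$ at $s=0$. Its derivative there is
\[
2b_*\,\mathbb P(Z_1,Z_2<b_*)\,\E\min(\zeta_1,\zeta_2)<0,
\]
which proves the claim. Fix such an $s$, depending only on $M$.

\emph{All Gaussians.} Take Gaussians $q=\N(\mu,(I+\Delta)^2)$, with $I+\Delta\succ0$, that are within $o(1)$ of optimal. Their values are bounded below, since $\LL_M(\gamma_1)\ge-\E U(\epsilon)=-O(1)$. On the other hand, $U\ge0$ and Jensen's inequality give
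\[
\LL_M(q)\le2\,\E\log\sum_m\sqrt{\gamma_1(z_m)/q(z_m)}\le2\log M+2\log\int\sqrt{\gamma_1q}.
\]
In an eigenbasis of $I+\Delta$, with eigenvalues $c_i$,
\[
-2\log\int\sqrt{\gamma_1q}=\sum_i\Big[\log\frac{1+c_i^2}{2c_i}+\frac{\mu_i^2}{2(1+c_i^2)}\Big].
\]
This sum is therefore bounded, and so are $\|\Delta\|_F$ and $|\mu|$. Pass to any subsequence along which $\tr\Delta/\sqrt d\to\tau=-\sqrt\beta\,b$.

Let $t=\tr\Delta/d$ and
\[
X=\log\frac{\gamma_1(z)}{\gamma_{e^t}(z)}=dt-\tfrac12(1-e^{-2t})|z|^2.
\]
Under $q$, the variable $|z|^2$ has mean $d+2dt+O(1)$ and variance $2d+O(\sqrt d)$. So $\E X\to-\tau^2$ and $\Var X\to2\tau^2$. The weight equals $e^{X-U}\gamma_{e^t}/q$, and $\gamma_{e^t}/q$ has mean one. Hence $\LL_M(q)\le\E\max_mX_m-\E\min_mU(z_m)$. By Eq.~\ref{eq:U} and Fatou's lemma,
\begin{equation}\label{eq:gauss}
\limsup_d\LL_M(q)\le-\beta F(b)+\sqrt{2M\beta}\,|b|\le-\beta F(b_*)+O_M(\sqrt\beta).
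\end{equation}

\emph{The Student-T.} Let $q$ be the law of $z=S\epsilon$, where
\[
S=e^{-b_*\sqrt{\beta/d}}\big(\nu/\chi^2_\nu\big)^{1/2},\qquad\nu=d/(2\beta s^2),
\]
and $\chi_\nu^2$ is an independent chi-squared variable. Then $\sqrt d\log S\to-\sqrt\beta\,(b_*+s\zeta)$ in law. The ratio $q(z)/\gamma_S(z)$ has mean one, so the expected maximum of $M$ copies of its logarithm is at most $\log M$. Therefore
\[
\LL_M(q)\ge\E\max_m\big(X_m-U(z_m)\big)-2\log M,\qquad X=d\log S-\tfrac12(S^2-1)|\epsilon|^2.
\]
Apply Eq.~\ref{eq:U} conditionally on $S$. Then $X_m-U(z_m)$ converges in law to
\[
-\beta\big[b_m^2+(Z_m-b_m)_+^2\big]+\sqrt{2\beta}\,b_mZ_m',
\]
where $Z_m'$ is the standard normal limit of $(|\epsilon_m|^2-d)/\sqrt{2d}$. These variables are uniformly integrable. Indeed, $g$ is $1$-Lipschitz, and $\sqrt d(S-1)$, $\sqrt d\log S$ and $g(\epsilon)-\sqrt{dh_0}$ have bounded moments of each fixed order for large $d$. So
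\[
\liminf_d\LL_M(q)\ge-\beta F_s-O_M(\sqrt\beta).
\]
Comparing with Eq.~\ref{eq:gauss} proves (a) for large $\beta$.

\emph{Part (b).} Use instead $U(z)=\frac{\kappa-1}2(|z_{1:n}|-\sqrt n)_+^2$, where $n/d\to2/(\kappa-1)$. If $z=\sigma\epsilon$ and $\sqrt d(\sigma-1)\to\tau$, then $|z_{1:n}|-\sqrt n\to Z/\sqrt2+\tau\sqrt{2/(\kappa-1)}$ in law. So Eq.~\ref{eq:U} holds for centered spherical Gaussians with $\beta=(\kappa-1)/4$. The rest of the proof is unchanged.
\end{proof}

The next proof encodes $V$ in a convex body, in the spirit of Ball \cite{ball}. It then adapts the Brunn--Minkowski proof \cite{abv} of the Gromov--Milman concentration inequality \cite{gm} to the selected direction.

\begin{proof}[Proof of Theorem \ref{thm:radial}]
\emph{Step 1: the best radius on each ray.} For a unit vector $\theta$, let $W(\theta)=\max_rr^de^{-V(r\theta)}$. The maximizer $r_\theta$ is unique and continuous in $\theta$. The point $z_\theta=r_\theta\theta$ satisfies $z_\theta\cdot\nabla V(z_\theta)=d$. Strong convexity gives $V(0)\ge V(z_\theta)-d+r_\theta^2/2$, and smoothness gives $|\nabla V|^2\le2\kappa(V-\min V)$. So
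\begin{equation}\label{eq:ray}
r_\theta^2\le4d,\qquad V(z_\theta)\le\min V+2d,\qquad|\nabla V(z_\theta)|^2\le4\kappa d.
\end{equation}
By convexity, $V(r\theta)\ge V(z_\theta)+d(r/r_\theta-1)$. Hence the conditional mean of the weight of $q$ given $\theta$ is at most
\[
s_d\int_0^\infty r^{d-1}e^{-V(r\theta)}\,\mathrm dr\le s_d\Gamma(d)(e/d)^d\,W(\theta).
\]
Jensen's inequality, conditionally on the $M$ directions, gives
\begin{equation}\label{eq:rb}
\LL_M(q)\le J(W)+\log\big(s_d\Gamma(d)(e/d)^d\big).
\end{equation}

Define $D(r,\theta)=\log W(\theta)+V(r\theta)-d\log r$ and $\Delta(\theta,\theta')=\max(r_\theta,r_{\theta'})|\theta-\theta'|$. We claim that
\begin{equation}\label{eq:two}
D(r_\theta,\theta')\le\tfrac52\kappa\,\Delta(\theta,\theta')^2.
\end{equation}
Write $r=r_\theta$ and $r'=r_{\theta'}$. Expand at $z_\theta$, bounding $V(r\theta')$ above by smoothness and $V(r'\theta')$ below by convexity. This gives
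\[
D(r,\theta')\le(r-r')\nabla V(z_\theta)\cdot(\theta'-\theta)-d\,\ell(r'/r)+\tfrac\kappa2\Delta^2.
\]
By Eq.~\ref{eq:ell}, $\ell(r'/r)\ge(r-r')^2/(2\max(r,r')^2)$. So the first two terms sum to at most $|\nabla V(z_\theta)|^2\Delta^2/(2d)\le2\kappa\Delta^2$, which proves Eq.~\ref{eq:two}.

\emph{Step 2: concentration with truncated weights.} For $b>0$, let $P_b$ be the law on the sphere with density proportional to $\min(1,W/b)$. We show that if closed sets $E,E'$ satisfy $\Delta^2\ge s$ on $E\times E'$, then
\begin{equation}\label{eq:bm}
P_b(E)P_b(E')\le e^{-s/40}.
\end{equation}
We may assume both sets are nonempty, so that $s\le16d$.

The function $N(y)=\inf_{a>0}a\exp(V(y/a)/d)$ is positively homogeneous. It is convex, being a partial minimum of the perspective of a convex function. On the sphere, $N=W^{-1/d}$. So $P_b$ is the law of the direction of a uniform point in the convex body
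\[
\mathcal K=\{y:|y|\le1,\ N(y)\le b^{-1/d}\}.
\]
Fix $\theta\in E$ and $\theta'\in E'$. By Eq.~\ref{eq:ray},
\[
\tfrac12|\theta+\theta'|\le e^{-|\theta-\theta'|^2/8}\le e^{-s/(32d)}.
\]
The points with $N=1$ on the two rays are $az_\theta$ and $a'z_{\theta'}$, where $a=e^{-V(z_\theta)/d}$ and $a'=e^{-V(z_{\theta'})/d}$. Let $u=a/(a+a')$. By Eq.~\ref{eq:ray}, $e^{-2}\le a/a'\le e^2$, so $u(1-u)\ge1/10$. Strong convexity of $V$ and convexity of the exponential give
\begin{align*}
N\Big(\frac{az_\theta+a'z_{\theta'}}2\Big)&\le\frac{a+a'}2\,e^{V(uz_\theta+(1-u)z_{\theta'})/d}\\
&\le\frac{a+a'}2\Big(\frac ua+\frac{1-u}{a'}\Big)e^{-|z_\theta-z_{\theta'}|^2/(20d)}\le e^{-s/(80d)}.
\end{align*}
The last step uses $\Delta\le2|z_\theta-z_{\theta'}|$.

A convex function of the two distances along the rays attains its maximum over a rectangle at a corner. At the corners where a distance is zero, the corresponding factor is at most $\frac12\le e^{-s/(80d)}$. Thus the midpoint of any two points of $\mathcal K$ with directions in $E$ and $E'$ lies in $e^{-s/(80d)}\mathcal K$. The Brunn--Minkowski inequality, $\mathrm{vol}(\frac{S+S'}2)^2\ge\mathrm{vol}(S)\,\mathrm{vol}(S')$, gives Eq.~\ref{eq:bm}.

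\emph{Step 3: concentration of the selected direction.} Let $\tilde P$ be the selected law for the weight $W$. For every $t>0$ there is $b$ such that, for all $E$,
\begin{equation}\label{eq:dom}
\tilde P(E)\le tP_b(E)+e^{1-t/2}.
\end{equation}
If $t\ge M$, take $b=\min W$, so that $P_b$ is uniform. Otherwise let $Y_m=\min(1,W(\theta_m)/b)$ and choose $b$ with $M\E Y_1=t$. When $\sum_mW(\theta_m)\ge b$, index $m$ is selected with probability at most $Y_m$. The complementary event has probability at most
\[
\mathbb P\big(\textstyle\sum_mY_m<1\big)\le e\,(\E e^{-Y_1})^M\le e^{1-t/2}.
\]
This proves Eq.~\ref{eq:dom}.

Now let $E$ be closed with $\tilde P(E)\ge\frac12$, and write $\Delta(\theta,E)=\min_{\theta'\in E}\Delta(\theta,\theta')$. For $t\ge5$, Eq.~\ref{eq:dom} gives $P_b(E)\ge1/(4t)$. Eqs.~\ref{eq:bm} and \ref{eq:dom} then give
\[
\tilde P\big(\Delta(\theta,E)^2\ge40t\big)\le4t^2e^{-t}+e^{1-t/2}.
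\]
Hence $\Es\Delta(\theta,E)^2\le C$.

\emph{Step 4: the Gaussian.} Let $r$ be a median of $r_\theta$ under $\tilde P$, and put $E_-=\{r_\theta\le r\}$ and $E_+=\{r_\theta\ge r\}$. The function $D(\cdot,\theta)$ is monotone on each side of $r_\theta$. So Eq.~\ref{eq:two} gives
\[
D(r,\theta)\le\tfrac52\kappa\big(\Delta(\theta,E_-)^2+\Delta(\theta,E_+)^2\big),
\]
and $\Es D(r,\theta)\le C\kappa$.

Let $\sigma=r/\bar\chi$, and let $w'$ be the weight of $\gamma_\sigma$ at $\sigma\chi\theta$. Since $\sigma^2\Var\chi\le r^2/d\le4$, smoothness gives $\E[V(\sigma\chi\theta)|\theta]\le V(r\theta)+2\kappa$. Therefore
\[
\E[\log w'|\theta]\ge\log W(\theta)-D(r,\theta)-2\kappa-d\log\bar\chi+\tfrac d2\log(2\pi e).
\]
Lemma~\ref{lem:select} with Eqs.~\ref{eq:rb} and \ref{eq:stirling} gives $\LL_M(q)-\LL_M(\gamma_\sigma)\le C\kappa+2\kappa+\frac12\log2$.
\end{proof}

\subsection{Proof for Section~\ref{sec:tails}}

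\begin{proof}[Proof of Theorem \ref{thm:tails}]
Normalize $f=e^{-V}$ to integrate to one. Here $C'$ denotes finite constants that may depend on all the fixed objects.

\emph{Existence.} For spherical $q\ge0$ with $\int q\le1$, define
\[
\phi_q(t)=1-\int q\,(1-e^{-tf/q}),\qquad\mathcal G(q)=\int_0^\infty\big(\phi_q(t)^M-e^{-Mt}\big)\frac{\mathrm dt}t.
\]
By Jensen's inequality, $\phi_q(t)\ge e^{-t}$. If $q$ is a density, then $\phi_q$ is the Laplace transform of the weight $w=f/q$. The identity $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,\mathrm dt/t$ then gives $\mathcal G(q)=-\LL_M(q)$.

The expression $q(1-e^{-tf/q})$ is strictly concave in $q$ and at most $tf$. So $\mathcal G$ is strictly convex where it is finite. By dominated convergence and Fatou's lemma, it is lower semicontinuous under almost everywhere convergence. It is finite at a Gaussian.

Koml\'os' theorem \cite{komlos} states that a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere. Applied to a minimizing sequence, it yields a minimizer $q_*$, which is unique by strict convexity. Since $\mathcal G(q_*)<\infty$ and $\phi_{q_*}(\infty)=1-\int q_*$, it is a density. From now on $\phi$ and $w$ refer to $q_*$.

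\emph{The optimality condition.} The derivative of $q(1-e^{-tf/q})$ in $q$ is $k(tf/q)$, where $k(y)=1-(1+y)e^{-y}$. Let $E$ and $F$ be bounded spherically symmetric sets of positive volume, with $q_*$ bounded on both and bounded away from zero on $F$. For small $\eta>0$ let
\[
q_\eta=q_*+\eta\big(1_E/\mathrm{vol}(E)-1_F/\mathrm{vol}(F)\big).
\]
Then $f/q_\eta$ is bounded above on $F$ and away from zero on $E$. So $(\phi_{q_\eta}^M-\phi^M)/\eta\le C'\min(t^2,e^{-t/C'})$. Optimality and the reverse Fatou lemma give
\[
\avg_E\psi(w)\le\avg_F\psi(w),\qquad\psi(y)=\int_0^\infty\phi(t)^{M-1}\big(k(ty)-k(t)\big)\frac{\mathrm dt}t.
\]
If $S$ is a sum of $M-1$ independent weights, then $\psi'(y)=\E[y/(y+S)^2]$. Thus $\psi$ is strictly increasing and $\psi(\infty)=\infty$, which forces $q_*>0$ almost everywhere. Exchanging $E$ and $F$, we find $w_0\in(0,\infty)$ such that
\begin{equation}\label{eq:el}
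\avg_\theta\psi(w(r\theta))=\psi(w_0)\quad\text{for almost every }r.
\end{equation}
For $M=1$ we have $\psi=\log$, which proves (a).

\emph{The tails.} Let $M\ge2$ and $H(r)=\max_\theta\log w(r\theta)$. Eq.~\ref{eq:el} gives $H(r)\ge\log w_0$, which is the upper bound in (b). It follows that $q_*(r)\le C'e^{-ar^2}$ and, by smoothness, that $\log w(r\theta)\ge-C'(1+r^2)$. So $\log w$ is integrable under $q_*$. Since $S$ contains at least one weight, $\psi(0+)$ is finite, and
\[
\psi(y)-\psi(0+)=\E\Big[\log\Big(1+\frac yS\Big)-\frac y{y+S}\Big]\ge\log\Big(1+\frac y{M-1}\Big)-1
\]
by Jensen's inequality. Eq.~\ref{eq:el} now gives $\avg_\theta\log(1+w(r\theta))\le C'$.

Let $\theta_0$ attain $H(r)$. The gradient $\nabla V(r\theta_0)$ is parallel to $\theta_0$ and has size $O(1+r)$. Also $\theta_0\cdot(\theta-\theta_0)=-|\theta-\theta_0|^2/2$. Smoothness therefore gives
\[
\log w(r\theta)\ge H(r)-C'(1+r)^2|\theta-\theta_0|^2.
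\]
If $H(r)>0$, then $\log w\ge H(r)/2$ on a cap whose radius has order $\min(1,\sqrt{H(r)}/(1+r))$. Hence
\[
H(r)\min\Big(1,\frac{\sqrt{H(r)}}{1+r}\Big)^{d-1}\le C',
\]
so $H(r)\le C'(1+r)^{2-4/(d+1)}$. This is the lower bound in (b). Finally, $\E w^{n+1}=\int fw^n$ is finite for every $n\ge0$, because $f(z)\le C'e^{-a|z|^2}$ and the exponent $2-4/(d+1)$ is less than $2$.
\end{proof}

\end{document}
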